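\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{\omega}}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}

\title{Taming Lookahead--Minmax with the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lookahead--minmax runs $k$ steps of a base optimizer and keeps a fraction $\alpha$ of the resulting displacement. The main theorem of \citet{chavdarova2021} states that it converges locally whenever the Jacobian of the base operator at the fixed point has spectral radius $\rho<1$. Their proof differentiates the Lookahead operator, locates its complex eigenvalues, and invokes Ostrowski's theorem. We give a proof in three displays which does none of these things: one series defines a norm that the base optimizer decreases, and the triangle inequality passes the decrease on to Lookahead. The argument also yields the rate $1-\alpha+\alpha q^k$ for every $q\in(\rho,1)$, on a neighborhood that does not depend on $k$ or $\alpha$. We further give a short proof of the other theorem of that paper, a complexity bound for non-convex minimization, with explicit constants and no stepsize-tuning lemma.
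\end{abstract}

\section{Introduction}

Gradient methods are harder to analyze in games than in minimization. No single loss has to decrease along the trajectory, and even a converging method may first move away from the solution. Local guarantees are therefore usually phrased through the spectral radius of the Jacobian of the update.

A popular way to stabilize such methods is the \emph{Lookahead} wrapper of \citet{zhang2019}, which periodically pulls the iterate back towards an earlier one. \citet{chavdarova2021} applied it to both players at once in order to train GANs, and called the result \emph{Lookahead--minmax}. Their main guarantee (Theorem~3 there) is that the wrapper preserves local convergence. The proof (i)~finds the Jacobian of the Lookahead operator by the chain rule, (ii)~describes its spectrum through that of the base Jacobian, (iii)~places this spectrum inside the complex unit disc, and (iv)~cites Ostrowski's theorem \citep[Proposition~4.4.1]{bertsekas1999} to return from eigenvalues to iterates.

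The standard proof of the theorem cited in (iv) constructs a norm adapted to the operator. Our observation is that if this norm is built for the \emph{base} operator, then steps (i)--(iii) can be dropped. Lookahead only repeats the base step and takes convex combinations, and the balls of any norm are convex. With nothing left to cite, the whole proof is one inequality longer than a proof of (iv) alone.

\paragraph{Contributions.}
\begin{itemize}
\item For \emph{games}, we prove the main theorem of \citet{chavdarova2021} without the Jacobian or the eigenvalues of the Lookahead operator (Theorem~\ref{thm:main} in \S~\ref{sec:games}). The same lines give a rate, a neighborhood common to all hyperparameters, and convergence of nested and time-varying Lookahead.
\item For \emph{minimization}, we prove their Theorem~1 directly from smoothness (Theorem~\ref{thm:sgd} in \S~\ref{sec:single}). The original derivation imports a convergence theorem of \citet{wang2020a} and a tuning lemma of \citet{koloskova2020}. We replace both by one inequality for the root mean square gradient.
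\end{itemize}
The two proofs are independent of each other. Their ingredients are classical and are credited in \S~\ref{sec:related}.

\section{Background}\label{sec:background}

\paragraph{Games and base optimizers.}
Two players control parameters $\theta$ and $\varphi$, which we stack as $\w=(\theta,\varphi)\in\R^d$. A \emph{base optimizer} is an operator $F$ acting on $\w$. For instance, gradient descent ascent (GDA) for $\min_\theta\max_\varphi\mathcal L$ is $F(\w)=\w-\eta\,(\nabla_\theta\mathcal L,-\nabla_\varphi\mathcal L)$. We write $F^k$ for the $k$-fold composition of $F$, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\rho(\cdot)$ for the spectral radius.

\paragraph{Lookahead.}
Fix an integer $k\ge1$ and $\alpha\in(0,1]$; for $\alpha=0$ the method would never move. From the \emph{slow} weights $\w_t$, the base optimizer produces \emph{fast} weights $\tilde\w_{t,0}=\w_t,\ \tilde\w_{t,1},\dots,\tilde\w_{t,k}$, and then
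\begin{equation}\tag{LA}\label{eq:la}
\w_{t+1}=(1-\alpha)\,\w_t+\alpha\,\tilde\w_{t,k}\,.
\end{equation}
Lookahead--minmax is the case $\tilde\w_{t,i}=F^i(\w_t)$, so its operator is $F^{LA}=(1-\alpha)\,\mathrm{id}+\alpha F^k$.

\paragraph{Textbook facts.}
Each proof uses one standard fact. For games it is Gelfand's formula: $\|J^n\|^{1/n}\to\rho(J)$ for every square matrix $J$ \citep[Corollary~5.6.14]{horn2013}. For minimization it is that an $L$-smooth function, meaning one with $L$-Lipschitz gradient, satisfies \citep[Lemma~1.2.3]{nesterov2004}
\begin{equation}\tag{Smooth}\label{eq:smooth}
f(y')\le f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac L2\|y'-y\|^2\,.
\end{equation}

\section{Lookahead for minimization}\label{sec:single}

Here the base optimizer is SGD with stepsize $\gamma$. We number the points at which gradients are queried as $x_{tk+i}=\tilde\w_{t,i}$, $0\le i<k$. The step taken from $x_n$ is $-\gamma g_n$, where $g_n=\nabla f(x_n)+\xi_n$, the noise $\xi_n$ has mean zero given the past, and $\E\|\xi_n\|^2\le\sigma^2$. After $K$ queries, the output $\w_{\rm out}$ is drawn uniformly from $x_0,\dots,x_{K-1}$.

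\begin{theorem}[Theorem~1 of \citealp{chavdarova2021}, with constants]\label{thm:sgd}
Let $f\colon\R^d\to\R$ be $L$-smooth with $L>0$, and let $\Delta=f(\w_0)-\inf f<\infty$. Given $\varepsilon>0$, set
\[
M=\frac12\Big(1+\frac{\sigma^2}{\varepsilon}\Big)+\frac{1-\alpha}{\alpha}\Big(k-1+\frac{\sigma\sqrt{k-1}}{\sqrt\varepsilon}\Big),
\qquad \gamma=\frac1{2\alpha LM}\,.
\]
Then $\E\|\nabla f(\w_{\rm out})\|^2\le\varepsilon$ for every positive integer
\[
K\ \ge\ \frac{4L\Delta M}{\varepsilon}
=L\Delta\left(\frac{2\sigma^2}{\varepsilon^2}+\frac2\varepsilon
+4\,\frac{1-\alpha}{\alpha}\Big(\frac{\sigma\sqrt{k-1}}{\varepsilon^{3/2}}+\frac{k-1}{\varepsilon}\Big)\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. It estimates the drift of the fast weights in norm, where the usual analyses estimate its square. As a result every error term is linear in $\gamma$. The four terms of $M$ then appear side by side, and there are no stepsize constraints or regimes to balance.

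\begin{remark}[Choice of output]\label{rem:output}
One may instead sample from the interpolated points $y_{tk+i}=(1-\alpha)\w_t+\alpha\tilde\w_{t,i}$. The theorem then holds with $\frac94\varepsilon$ in place of $\varepsilon$ in its conclusion (see Appendix~\ref{app:sgd}), so the complexity is the same up to a constant. No such bound can hold for the slow weights alone: for $\alpha=1$ the required $K$ is independent of $k$, and if $k>K$ the only slow weight available is $\w_0$. We do not treat the separate remark of \citet{chavdarova2021} on quadratic objectives.
\end{remark}

\section{Lookahead for games}\label{sec:games}

A small example shows what a proof has to cope with. For $\mathcal L(\theta,\varphi)=-5\theta^2+12\theta\varphi-7\varphi^2$, GDA with $\eta=\frac14$ is the linear map $\w\mapsto J\w$, where
\[
J=\frac12\begin{bmatrix}7&-6\\6&-5\end{bmatrix},
\qquad
J^2=\frac14\begin{bmatrix}13&-12\\12&-11\end{bmatrix}.
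\]
Both eigenvalues of $J$ equal $\frac12$, so GDA converges to the origin.

\paragraph{Observation 1: The Euclidean distance can grow.}
With $k=2$ and $\alpha=\frac12$, one step of \eqref{eq:la} sends $(s,0)$ to $(\frac{17}8s,\frac32s)$. Thus the distance to the solution increases at points arbitrarily close to it, and arguments based on Euclidean nonexpansiveness do not apply.

\paragraph{Observation 2: The players must share $\alpha$.}
Keep $k=2$, but interpolate $\theta$ with weight $1$ and $\varphi$ with weight $\frac13$. The slow weights are then multiplied by
$\left[\begin{smallmatrix}13/4&-3\\1&-1/4\end{smallmatrix}\right]$.
This matrix has eigenvalues $\frac74$ and $\frac54$, so every nonzero start diverges. The common $\alpha$ in \eqref{eq:la}, which the original proof also assumes, therefore cannot be dispensed with.

\subsection{Local convergence of Lookahead--minmax}

The first observation suggests changing the norm. The second points to the property worth using, namely that \eqref{eq:la} is a convex combination in the joint space. Together they suffice.

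\begin{theorem}[Theorem~3 of \citealp{chavdarova2021}, with a rate]\label{thm:main}
Let $F$ be defined near a fixed point $\w^\star$ and differentiable at $\w^\star$, and suppose that $J=\nabla F(\w^\star)$ satisfies $\rho(J)<1$. For each $q\in(\rho(J),1)$ there are a neighborhood $B$ of $\w^\star$ and a constant $C$ such that, for all $k\ge1$, $\alpha\in(0,1]$ and $\w_0\in B$, the iterates of Lookahead--minmax stay in $B$ and
\[
\|\w_t-\w^\star\|\le C\,(1-\alpha+\alpha q^k)^t\,\|\w_0-\w^\star\|\,.
\]
In particular, $\w_t\to\w^\star$ at a linear rate.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It measures a vector by the weighted size of its entire orbit under $J$. One base step deletes the first term of this sum, and the deleted term pays for the nonlinearity of $F$.

\begin{remark}[Consequences]\label{rem:more}
As checked in Appendix~\ref{app:main}, the same proof shows that:
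(i)~convergence on $B$ persists if $k_t\ge1$ and $\alpha_t\in[0,1]$ change from round to round, even depending on the iterates, provided $\sum_t\alpha_t=\infty$;
(ii)~Lookahead nested to any depth converges on the same $B$; and
(iii)~$\rho(\nabla F^{LA}(\w^\star))\le1-\alpha+\alpha\rho(J)^k<1$, which recovers the intermediate conclusion of the original proof.
The bound in (iii) is attained by $F(\w)=c\,\w$ with $0\le c<1$. So no smaller contraction factor can be guaranteed from $\rho(J)$ alone.
\end{remark}

\paragraph{Back to the example.}
There $\rho(J)=\frac12$. For $k=2$ and $\alpha=\frac12$, Theorem~\ref{thm:main} gives $\|\w_t\|=\mathcal O(\kappa^t)$ for every $\kappa>\frac58$. The initial growth in Observation~1 is absorbed by $C$.

\section{Related work}\label{sec:related}

\paragraph{Adapted norms.}
Passing from a spectral radius to a norm is the classical route to Ostrowski's theorem \citep[\S~10.1]{ortega1970}. The series we use is the familiar adapted, or Lyapunov, norm of hyperbolic dynamics. The first two displays of Appendix~\ref{app:main} are a version of that classical argument, and we claim no novelty for them. The simplification comes from applying it to $F$ rather than to $F^{LA}$.

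\paragraph{Lookahead in games.}
Later analyses follow two lines. On the spectral side, (i)~\citet{ha2022} give conditions under which Lookahead stabilizes or accelerates a base method, and (ii)~\citet{sanyal2026} select $k$ and $\alpha$ from the eigenvalues. Closest to our proof are the arguments by averaging: (iii)~\citet{pethick2023} treat Lookahead as a Krasnosel'ski\u{\i}--Mann iteration, which inherits Euclidean nonexpansiveness from its base optimizer, and (iv)~\citet{pushkin2021} show, in the context of minimization, that Lookahead and its nested versions inherit a linear rate. Our last display is this inheritance principle. Combined with the adapted norm, it applies under the spectral hypothesis alone, including in the situation of Observation~1.

\paragraph{Lookahead in minimization.}
The interpolated sequence $y_n$ is due to \citet{wang2020a}; see also \citet{wang2020b}, who bound the gradients at the fast weights. It is an instance of perturbed iterate analysis \citep{mania2017}. Separating the drift into a gradient part and a noise part follows \citet{stich2019}. Appendix~\ref{app:sgd} departs from these analyses in its use of the unsquared drift, and in reading the complexity off a single inequality.

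\section{Conclusion}

Both theorems of \citet{chavdarova2021} have short proofs once the triangle inequality is applied in a suitable norm: a sum along the linearized orbit for games, and a root mean square along the run for SGD. Like the original statements, our results say that Lookahead preserves convergence. They do not explain when it is faster than its base optimizer, or when it rescues a diverging one. Those effects depend on more than the spectral radius.

\appendix

\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

\begin{proof}
For a random sequence $u=(u_n)_{0\le n<K}$ let $\rms{u}=\big(\frac1K\sum_n\E\|u_n\|^2\big)^{1/2}$. This is an $L^2$ norm. Put $G=\rms{\nabla f(x)}$, so that the claim is $G^2\le\varepsilon$. Since $\nabla f$ is Lipschitz, all iterates have finite second moments by induction, and all expectations below are finite.

For $n=tk+i$ with $0\le i<k$, let $y_n=(1-\alpha)\w_t+\alpha x_n$. Then $y_0=\w_0$ and
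\[
y_{n+1}=y_n-\alpha\gamma g_n\,,\qquad
y_n-x_n=(1-\alpha)\gamma\sum_{j=1}^{i}\big(\nabla f(x_{n-j})+\xi_{n-j}\big)\,,
\]
where for $i=k-1$ the first identity is \eqref{eq:la}. The gradient part of the sum consists of the $k-1$ sequences $n\mapsto\mathbf 1\{j\le n\bmod k\}\,\nabla f(x_{n-j})$, $1\le j<k$, each of norm at most $G$. The noise part has, for each $n$, at most $k-1$ terms, which are orthogonal in $L^2$. By the triangle inequality,
\begin{equation}\tag{Drift}\label{eq:drift}
\rms{y-x}\le(1-\alpha)\gamma\big((k-1)G+\sigma\sqrt{k-1}\big)\,.
\end{equation}

Since $x_n$ and $y_n$ are determined before $\xi_n$ is drawn, \eqref{eq:smooth} gives
\[
\E\langle\nabla f(y_n),\nabla f(x_n)\rangle\le
\frac{\E f(y_n)-\E f(y_{n+1})}{\alpha\gamma}
+\frac{\alpha\gamma L}{2}\big(\E\|\nabla f(x_n)\|^2+\sigma^2\big)\,.
\]
Average over $n<K$. The right side telescopes. The left side is at least $G^2-LG\rms{y-x}$, by Cauchy--Schwarz and the Lipschitz property. Hence
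\[
G^2\le\frac{\Delta}{\alpha\gamma K}+\frac{\alpha\gamma L}{2}(G^2+\sigma^2)+LG\rms{y-x}\,.
\]
The first term on the right equals $2L\Delta M/K\le\varepsilon/2$. If $G^2>\varepsilon$, then inserting \eqref{eq:drift} and dividing by $G^2$ gives
\[
1\le\frac{\varepsilon}{2G^2}+\alpha\gamma L\left[\frac12\Big(1+\frac{\sigma^2}{G^2}\Big)
+\frac{1-\alpha}{\alpha}\Big(k-1+\frac{\sigma\sqrt{k-1}}{G}\Big)\right]
<\frac12+\alpha\gamma LM=1\,,
\]
a contradiction.
\end{proof}

\paragraph{Details for Remark~\ref{rem:output}.}
As $G\le\sqrt\varepsilon$, \eqref{eq:drift} gives $L\rms{y-x}\le\alpha\gamma LM\sqrt\varepsilon=\frac12\sqrt\varepsilon$. Therefore $\rms{\nabla f(y)}\le G+L\rms{y-x}\le\frac32\sqrt\varepsilon$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Translate so that $\w^\star=0$. Since $\|J^n\|^{1/n}\to\rho(J)<q$, the sum $C=\sum_{n\ge0}q^{-n}\|J^n\|$ is finite. So
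\begin{equation}\label{eq:norm}
N(\w)=\sum_{n\ge0}q^{-n}\|J^n\w\|
\end{equation}
is a norm with $\|\w\|\le N(\w)\le C\|\w\|$. Shifting the index shows that $N(J\w)=qN(\w)-q\|\w\|$.

By the definition of the derivative, $\|F(\w)-J\w\|\le\frac qC\|\w\|$ on some ball $B=\{\w:N(\w)\le r\}$ with $r>0$. For $\w\in B$ we thus have
\begin{equation}\label{eq:base}
N(F(\w))\le N(J\w)+C\|F(\w)-J\w\|\le qN(\w)\,.
\end{equation}
In particular $F$ maps $B$ into itself, so \eqref{eq:base} can be applied $k$ times. For $\w_t\in B$ the triangle inequality then gives
\begin{equation}\label{eq:step}
N(\w_{t+1})\le(1-\alpha)N(\w_t)+\alpha N(F^k(\w_t))\le(1-\alpha+\alpha q^k)\,N(\w_t)\,.
\end{equation}
The factor is less than $1$, so $\w_{t+1}\in B$. By induction, $\|\w_t\|\le N(\w_t)\le C(1-\alpha+\alpha q^k)^t\|\w_0\|$.
\end{proof}

\paragraph{Details for Remark~\ref{rem:more}.}
(i)~Neither $N$ nor $B$ depends on $k$ or $\alpha$. So \eqref{eq:step} holds in round $t$ with the factor $1-\alpha_t(1-q^{k_t})\le e^{-(1-q)\alpha_t}$, and the product of these factors tends to $0$.

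(ii)~The derivation of \eqref{eq:step} uses only that $N(F(\w))\le qN(\w)$ on $B$ with $q<1$. Its conclusion is the same property for $F^{LA}$, with $\kappa=1-\alpha+\alpha q^k$ in place of $q$. Hence it can be repeated with $F^{LA}$ as the base operator.

(iii)~The map $F^{LA}$ is differentiable at $0$, and $N(F^{LA}(s\w)/s)\le\kappa N(\w)$ for every $\w$ and all small $s>0$. Letting $s\to0$ shows that $\nabla F^{LA}(0)$ has operator norm at most $\kappa$ with respect to $N$. Its spectral radius is therefore at most $\kappa$. Now let $q\downarrow\rho(J)$.

\end{document}
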